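\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,cite}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{Online Approximate Optimal Station Keeping of a Fully Actuated
Underwater Vehicle Without a Rank Condition or a Differentiable Value
Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Station keeping of a fully actuated underwater vehicle is treated as a
zero-sum game between the thrusters and a disturbance force. The vehicle
operates away from the pitch singularity, its dynamics are locally
Lipschitz with at most cubic growth in the velocity, and the squared
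attenuation level $\gamma^2$ exceeds the largest eigenvalue of the control
weight. A min-plus critic with nondecreasing weights is developed that
needs no excitation condition, rank condition, or differentiable value
function. During learning, the closed loop has $L_2$-gain at most $\gamma$
up to an additive constant, and the state converges to the station for
every finite-energy disturbance. With $m$ suitably placed neurons, the
cost incurred from any visited state in a prescribed compact set exceeds
the value of the game by at most $O(m^{-1/24})$, or $O(m^{-1/12})$ for a
model with locally Lipschitz derivatives, apart from a learning loss whose
total over all time is $O(m)$. If the acceleration and the disturbance
magnitude are measured, only the inertia and bounds on the other forces
need to be known. For a known model with locally Lipschitz derivatives,
sampling on a fine grid also brings both policies within $O(m^{-1/24})$ of
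the optimal ones, in the mean over that set, in finite time.
\end{abstract}

\section{Introduction}

An autonomous underwater vehicle (AUV) that inspects a structure or serves
as a relay has to hold its position against currents and waves on a
limited energy supply. The $\mathrm{H}_\infty$ criterion weighs accuracy,
control effort, and disturbance rejection in a single zero-sum game
\cite{vdS}. The game is governed by a Hamilton-Jacobi-Isaacs (HJI)
equation, which for a nonlinear vehicle model can generally be solved only
approximately.

Actor-critic methods approximate the solution while the system runs,
originally under persistence of excitation (PE) \cite{VL}. For the AUV,
Walters and Dixon \cite{WD} replace PE by a rank condition at sampled
states. Their theorem states that the state and the policy errors are
uniformly ultimately bounded (UUB). The rank condition involves the
evolving weights and cannot be checked beforehand. The value function is
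assumed to be continuously differentiable, and the analysis takes the
disturbance to be the learned maximizing policy. Later results treat
unknown drift parameters \cite{KWD,W18}, asymptotic stability \cite{VMH},
model-free $\mathrm{H}_\infty$ design with a measured disturbance
\cite{LWH}, global stability of polynomial systems \cite{JJ}, and
predefined-time learning \cite{VD}. This line of work keeps a
differentiable value function and some richness condition on the data.

Nondifferentiable value functions have been handled by learning on grids
that are explored exhaustively \cite{Munos}, by offline smoothing
\cite{KV}, and by offline max-plus expansions \cite{FM,McE,AGL}.
Optimistic learning avoids richness conditions. For finite-horizon,
discrete-time deterministic systems with resets and no adversary,
\cite{YNW} obtains regret $O(K^{d/(d+1)})$ over $K$ episodes, where $d$ is
the doubling dimension of the state-action space. These results do not
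provide stability or disturbance attenuation during learning.

In this paper, the critic is a minimum of shifted smooth functions, and a
weight is raised only when its neuron is nearly minimal at a point where
its Bellman error is positive. A comparison argument shows that the
weights never overtake a weight vector that certifies the HJI inequality.
This order property takes the place of the rank condition. For the model
in Assumption~\ref{as:model} and attenuation levels that satisfy
\eqref{eq:gamma}, Theorem~\ref{thm:stab} gives disturbance attenuation for
every initial state and disturbance, and exact regulation for
finite-energy disturbances. Theorem~\ref{thm:opt} gives near-optimality on
compact sets, with a rate, from the vehicle's own trajectory. For a known
and smoother model, Theorem~\ref{thm:pol} gives convergence of the
policies under a spacing condition on the sampled states that is checked
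in advance. It is also shown that the condition on $\gamma$ in \cite{WD}
leaves the HJI equation without a solution, and that the value function of
an AUV can fail to be continuously differentiable.

Several ingredients are borrowed. Max-plus expansions in paraboloids come
from \cite{FM,AGL}. Raising an optimistic estimate until it is consistent
is the principle of real-time heuristic search \cite{Korf} and of lifting
algorithms for finite games \cite{Brim}. Hysteresis switching among
candidate functions follows \cite{MMG,MST}, rescaling of a Lyapunov
function follows \cite{KL}, and strict supersolutions and inf-convolution
are standard tools for viscosity solutions \cite{BCD}. The contribution is
the update law and its closed-loop guarantees in the differential game.

\section{Vehicle Model}

The vehicle is described by \cite{Fossen}
\begin{gather*}
\dot\eta=J(\eta)\nu,\\
M\dot\nu+C(\nu)\nu+D(\nu)\nu+G(\eta)=\tau_b+\tau_d,
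\end{gather*}
where $\eta\in\R^6$ lists the earth-fixed position and the roll, pitch,
and yaw angles, $\nu\in\R^6$ is the body-fixed velocity, and $J$ is the
Euler angle kinematic transformation. The terms $M$, $C$, $D$, and $G$
account for inertia, Coriolis, damping, and restoring effects, $\tau_b$ is
the control, and $\tau_d$ is the disturbance. With
$\zeta\triangleq(\eta,\dot\eta)\in\R^{12}$,
$u_1\triangleq J^{-T}\tau_b$, and $u_2\triangleq J^{-T}\tau_d$,
\[
\bar M(\eta)\ddot\eta+b(\zeta)=w,\qquad w\triangleq u_1+u_2,
\]
where $\bar M\triangleq J^{-T}MJ^{-1}$ and
$b\triangleq J^{-T}(C\nu+D\nu+G-MJ^{-1}\dot J\nu)$. Equivalently,
\begin{equation}
\dot\zeta=f+gw,\quad
f\triangleq\begin{bmatrix}\dot\eta\\-\bar M^{-1}b\end{bmatrix},\quad
g\triangleq\begin{bmatrix}0\\ \bar M^{-1}\end{bmatrix}.
\label{eq:dyn}
\end{equation}

As in \cite{WD}, the vehicle is taken to avoid a pitch of $\pm\pi/2$, and
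the model is treated as defined on all of $\R^{12}$. For definiteness, the
pitch in $\bar M$ and $b$ is passed through a smooth odd saturation that
is the identity on the operating range. All statements concern this model,
which describes the vehicle while the pitch is in that range.

\begin{assumption}\label{as:model}
The functions $\bar M$ and $b$ are locally Lipschitz, $\bar M$ is
symmetric and positive definite, and $b(0)=0$. The ratio
$\|b(\zeta)\|/(1+\|\dot\eta\|^3)$ is bounded when $\eta$ ranges over a
bounded set.
\end{assumption}

Only the growth condition is additional to the model in \cite{WD}. The
next assumption is used only where stated.

\begin{assumption}\label{as:smooth}
The functions $\bar M$ and $b$ have locally Lipschitz derivatives.
\end{assumption}

A neutrally buoyant, trimmed vehicle whose damping consists of linear
terms, terms $|\nu_i|\nu_i$, and cubic polynomials satisfies both
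assumptions. Cross-flow terms $|\nu_i|\nu_j$ are allowed by the first.

In the sequel, $\|v\|_A^2\triangleq v^TAv$ and
$[x]^+\triangleq\max\{x,0\}$. The letters $c$ and $C$ denote positive
constants that may change from line to line. An $h$-net of a set is a
finite subset within distance $h$ of each of its points.

\section{Formulation of the Differential Game}

The controller minimizes, and the disturbance maximizes,
$J_c\triangleq\sup_{T\ge0}\int_0^Tr\,dt$, where
\[
r\triangleq\|\zeta\|_Q^2+\|u_1\|_R^2-\gamma^2\|u_2\|^2
\]
and $Q$, $R$ are symmetric and positive definite. Let
$S\triangleq R^{-1}-\gamma^{-2}I$ and
\begin{gather*}
H(\zeta,p)\triangleq\|\zeta\|_Q^2+p^Tf-\tfrac14\|g^Tp\|_S^2,\\
\mu_1(\zeta,p)\triangleq-\tfrac12R^{-1}g^Tp,\qquad
\mu_2(\zeta,p)\triangleq\tfrac1{2\gamma^2}g^Tp.
\end{gather*}
Completing the squares gives, for every $p\in\R^{12}$,
\begin{equation}
r+p^T\dot\zeta=H+\|u_1-\mu_1\|_R^2-\gamma^2\|u_2-\mu_2\|^2.
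\label{eq:square}
\end{equation}
The HJI equation is $H(\zeta,\nabla V)=0$. Theorem~1 of \cite{WD} requires
$\lambda_{\min}(R)\ge\gamma^2$, and this condition has to be changed.

\begin{prop}\label{prop:gamma}
For a neutrally buoyant, trimmed vehicle with
$\lambda_{\min}(R)\ge\gamma^2$, the HJI equation has no differentiable
solution on any neighborhood of the origin.
\end{prop}
\begin{IEEEproof}
Here $S\le0$. If the vehicle is level, at rest, and displaced in position,
then $f(\zeta)=0$. Hence $H(\zeta,p)\ge\|\zeta\|_Q^2>0$ for all $p$.
\end{IEEEproof}

From now on, Assumption~\ref{as:model} is in force and
\begin{equation}
\gamma^2>\lambda_{\max}(R),\label{eq:gamma}
\end{equation}
that is, $S>0$. By Proposition~\ref{prop:gamma}, this range cannot be
enlarged when $R$ is a multiple of the identity. With
$L(\zeta,w)\triangleq\|\zeta\|_Q^2+\|w\|_{S^{-1}}^2$,
\begin{equation}
H(\zeta,p)=\min_w\{L(\zeta,w)+p^T(f+gw)\},\label{eq:min}
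\end{equation}
and the minimizer is $w=\mu_1+\mu_2$. Define
\begin{equation}
V(\zeta_0)\triangleq\inf\int_0^\infty L(\zeta,w)\,dt,\label{eq:V}
\end{equation}
where the infimum is over solutions of \eqref{eq:dyn} on $[0,\infty)$ with
$\zeta(0)=\zeta_0$. The reply $u_2=-\gamma^{-2}Ru_1$ gives $w=SRu_1$ and
$r=L(\zeta,w)$, so no controller can guarantee $J_c<V(\zeta_0)$.
Remark~\ref{rem:value} shows that every larger cost can be guaranteed, so
$V$ is the min-max value of the game.

Two properties of $H$ follow directly from its definition. For
$\lambda\ge1$,
\begin{equation}
H(\zeta,\lambda p)\le\lambda H(\zeta,p)-(\lambda-1)\|\zeta\|_Q^2.
\label{eq:scale}
\end{equation}
Since $f(0)=0$ and $f$, $g$ are locally Lipschitz, on bounded sets
\begin{equation}
|H(\zeta',p')-H(\zeta,p)|\le C(\|\zeta\|+\|p\|+\Delta)\Delta,
\label{eq:pert}
\end{equation}
where $\Delta\triangleq\|\zeta'-\zeta\|+\|p'-p\|$.

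The first lemma gives a conservative solution of the HJI inequality. Its
construction uses $b$ only through an upper bound.

\begin{lem}\label{lem:U}
There is a smooth convex function $U$ with $U(0)=0$, $U\ge c\|\zeta\|^2$,
and $H(\zeta,\nabla U)\le0$ on $\R^{12}$. Moreover, $V\le U$.
\end{lem}
\begin{IEEEproof}
Let $e\triangleq\eta+\dot\eta$ and $V_0\triangleq\|\eta\|^2+\|e\|^2$, so
that $\|\zeta\|^2\le3V_0$. Choose a positive nondecreasing function $\ell$
with $\|\bar M^{-1}b\|^2\le\ell(V_0)V_0$ and
$\bar MS^{-1}\bar M\le\ell(V_0)I$. Then $g^T\nabla V_0=2\bar M^{-1}e$ and
\begin{align*}
\nabla V_0^Tf&=-2V_0+4\|e\|^2-2e^T\bar M^{-1}b\\
&\le-V_0+(4+\ell)\|e\|^2.
\end{align*}
Take a smooth nondecreasing function
$\lambda\ge\max\{3\|Q\|,\ell(4+\ell)\}$ and set
$U\triangleq\int_0^{V_0}\lambda(s)\,ds$. Then $U$ is convex, and
$H(\zeta,\nabla U)$ is at most
\[
(3\|Q\|-\lambda)V_0+\lambda(4+\ell-\lambda/\ell)\|e\|^2\le0.
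\]
The minimizing feedback in \eqref{eq:min} for $p=\nabla U$ gives
$\dot U\le-L$. Its trajectories are bounded, and integration gives
$V\le U$.
\end{IEEEproof}

\begin{lem}\label{lem:obs}
There is a nondecreasing function $\alpha_0$, with $\alpha_0(E)=O(E)$ as
$E\to0$, such that every solution of \eqref{eq:dyn} on an interval $I$ of
length one satisfies $\sup_I\|\zeta\|^2\le\alpha_0(E)$, where
$E\triangleq\int_I(\|\zeta\|^2+\|w\|^2)\,dt$.
\end{lem}
\begin{IEEEproof}
The constants here depend only on an upper bound for $E$. At some time in
$I$, $\|\zeta\|^2\le E$. Hence $\|\eta\|\le2\sqrt E$ on $I$, and
Assumption~\ref{as:model} gives
\[
\Big|\frac d{dt}\ln(1+\|\dot\eta\|)\Big|\le C(1+\|\dot\eta\|^2+\|w\|).
\]
Integration gives $\|\zeta\|\le C$ on $I$. Therefore
$\|\dot\zeta\|\le C(\|\zeta\|+\|w\|)$, and a second integration gives
$\|\zeta\|\le C\sqrt E$.
\end{IEEEproof}

For a function $F$, let $D^-F(x)$ be the set of $p$ such that
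$F(x+\xi)\ge F(x)+p^T\xi-o(\|\xi\|)$ as $\xi\to0$.

\begin{lem}\label{lem:V}
(a) $V$ is radially unbounded. On each ball, $V\ge c\|\zeta\|^2$ and
$\sqrt V$ is Lipschitz.

(b) $H(\zeta,p)\le0$ for $p\in D^-V(\zeta)$, with equality where $V$ is
differentiable.

(c) Under Assumption~\ref{as:smooth}, on each ball $V-C\|\zeta\|^2$ is
concave for some $C$.
\end{lem}
\begin{IEEEproof}
By Lemma~\ref{lem:obs}, a trajectory whose cost in \eqref{eq:V} is at most
$E$ satisfies $\|\zeta(t)\|^2\le\alpha_0(CE)$ for all $t$. Together with
$V\le U$, this gives radial unboundedness and the quadratic lower bound.
It also shows that the trajectories that start in a given ball, with cost
within one of the infimum, stay in a bounded set.

Take such a trajectory from $\zeta_0$. For $\xi$ in a bounded set, add to
$\eta$ on $[0,1]$ the cubic polynomial whose value and derivative form
$\xi$ at $t=0$ and vanish at $t=1$. By full actuation, the result is a
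trajectory $\zeta_\xi$ from $\zeta_0+\xi$ with input
$w_\xi=\bar M(\eta_\xi)\ddot\eta_\xi+b(\zeta_\xi)$. Its cost is the
squared $L_2$ norm of $X_\xi\triangleq(Q^{1/2}\zeta_\xi,S^{-1/2}w_\xi)$.
Since $\ddot\eta$ is bounded in $L_2(0,1)$, $\|X_\xi-X_0\|\le C\|\xi\|$.
Letting the cost tend to $V(\zeta_0)$ shows that $\sqrt V$ is Lipschitz.
Under Assumption~\ref{as:smooth}, also
$\|X_\xi+X_{-\xi}-2X_0\|\le C\|\xi\|^2$. Expanding $\|X_{\pm\xi}\|^2$
about $X_0$ then gives
\[
V(\zeta_0+\xi)+V(\zeta_0-\xi)-2V(\zeta_0)\le C\|\xi\|^2,
\]
which proves (c).

For (b), take a trajectory from $\zeta_0$ with cost at most
$V(\zeta_0)+s^2$, where $0<s\le1$. Then
\[
\int_0^sL\,dt\le V(\zeta_0)-V(\zeta(s))+s^2\le C\int_0^s(1+\|w\|)\,dt.
\]
Hence $\int_0^s\|w\|^2dt\le Cs$, and $\|\zeta-\zeta_0\|\le Cs$ on $[0,s]$.
For $p\in D^-V(\zeta_0)$, the first inequality above and \eqref{eq:min}
give
\[
\int_0^sH(\zeta,p)\,dt\le\int_0^sL\,dt+p^T(\zeta(s)-\zeta_0)\le o(s).
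\]
Thus $H(\zeta_0,p)\le0$. Where $V$ is differentiable, the reverse
inequality follows from $V(\zeta_0)\le\int_0^sL\,dt+V(\zeta(s))$ for
constant $w$ and $s\to0$.
\end{IEEEproof}

By Rademacher's theorem, the optimal policies
$u_l^*\triangleq\mu_l(\zeta,\nabla V)$, $l=1,2$, are defined almost
everywhere. Continuous differentiability fails for a vehicle that turns
more easily than it moves sideways.

\begin{prop}\label{prop:kink}
Let $M$, $Q$, and $R$ be identity matrices, let
$D=\mathrm{diag}(1,d,d,1,1,1)$, and let
\begin{gather*}
C(\nu)\nu=\big((\nu_4,\nu_5,\nu_6)\times(\nu_1,\nu_2,\nu_3),\,0\big),\\
G=(0,0,0,\cos\eta_5\sin\eta_4,\sin\eta_5,0).
\end{gather*}
For each $\gamma>1$ and all sufficiently large $d$, $V$ is not
continuously differentiable.
\end{prop}
\begin{IEEEproof}
Let $\zeta_0$ be the rest state with $\eta=(0,1,0,0,0,0)$. The vehicle can
yaw in place by $\pi/2$, move to the station along its own axis, and yaw
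back. This maneuver has $\nu_2=\nu_3=0$, so $V(\zeta_0)$ is bounded
independently of $d$.

The model and the cost are invariant under the reflection that changes the
sign of components $1$, $5$, and $6$ of $\eta$, $\dot\eta$, and $w$. If
$V\in C^1$, the continuous vector field $f+g(u_1^*+u_2^*)$ is therefore
tangent to the fixed subspace of the reflection. Peano's theorem gives a
trajectory from $\zeta_0$ in that subspace. Along it $\dot V=-L$ by
Lemma~\ref{lem:V}, so it extends to $[0,\infty)$ and costs at most
$V(\zeta_0)$. In the subspace, $\ddot\eta_2+d\dot\eta_2=w_2$. Since
$\dot\eta_2(0)=0$, it follows that
$\|\dot\eta_2\|_{L_2}\le\|w_2\|_{L_2}/d$. Using $S^{-1}\ge I$,
\[
1=\eta_2(0)^2\le2\|\eta_2\|_{L_2}\|\dot\eta_2\|_{L_2}\le V(\zeta_0)/d,
\]
which is false for large $d$.
\end{IEEEproof}

\section{Approximate Solution}

Let $\sigma_0\triangleq U$, and let the neurons
$\sigma_1,\dots,\sigma_m$ be any $C^2$ functions on $\R^{12}$ that satisfy
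\begin{equation}
\sigma_j\ge0,\qquad\sigma_j\ge U-\kappa_j\label{eq:neurons}
\end{equation}
for some constants $\kappa_j\ge0$. For $W\in\R^m$, with the convention
$W_0\triangleq0$, the critic and the gap of neuron $j$ are
\begin{align*}
\hat V(\zeta,W)&\triangleq\min_{0\le j\le m}\{W_j+\sigma_j(\zeta)\},\\
a_j(\zeta,W)&\triangleq W_j+\sigma_j(\zeta)-\hat V(\zeta,W).
\end{align*}

Let $\hat W(t)$ be the weight estimate and fix a hysteresis width
$\beta>0$. The actor holds an index $i$, initially the smallest index with
zero gap. When $a_i(\zeta,\hat W)$ reaches $\beta$, the index is reset to
the smallest one with zero gap. The index is taken right-continuous in
time. The approximate policies are
\begin{equation}
\hat u_l\triangleq\mu_l(\zeta,\nabla\sigma_i(\zeta)),\qquad l=1,2.
\label{eq:actor}
\end{equation}
The vehicle applies $u_1=\hat u_1$. The disturbance need not equal
$\hat u_2$.

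The Bellman error of neuron $j$ is
$H_j(\zeta)\triangleq H(\zeta,\nabla\sigma_j(\zeta))$. It does not depend
on the weights, and $H_0\le0$. Learning is driven by either of the signals
\begin{equation}
\delta\triangleq H_i(\zeta)\qquad\text{or}\qquad
\delta\triangleq r+\nabla\sigma_i^T\dot\zeta.\label{eq:delta}
\end{equation}
The first uses the model and no measurement of the disturbance, which is
the information pattern of \cite{WD}. The second uses measurements of
$\ddot\eta$ and $\|u_2\|$ and does not use $b$. By \eqref{eq:square}, both
satisfy
\begin{equation}
r+\nabla\sigma_i^T\dot\zeta\le\delta\le H_i(\zeta).\label{eq:sandwich}
\end{equation}

For $j=1,\dots,m$, the weights start at $\hat W_j(0)=2\beta$ and obey
\begin{equation}
\dot{\hat W}_j=k_c\mathbf 1_{\{j=i\}}[\delta]^+
+k_s\!\!\sum_{k:\,H_j(\zeta_k)>0}\!\![\beta-a_j(\zeta_k,\hat W)]^+,
\label{eq:update}
\end{equation}
where $k_c,k_s>0$ and $\zeta_1,\dots,\zeta_N$ are sampled states. The
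sampled states require the model, and they are optional:
Theorems~\ref{thm:stab} and \ref{thm:opt} allow $N=0$.

\section{Stability Analysis}

A vector $W\in\R^m$ is called a \emph{certificate} if, for all $j\ge1$ and
$\zeta\in\R^{12}$,
\begin{equation}
W_j\ge2\beta\quad\text{and}\quad
\big(a_j(\zeta,W)\le\beta\ \Rightarrow\ H_j(\zeta)\le0\big).
\label{eq:cert}
\end{equation}
The vector with entries $\kappa_j+2\beta$ is a certificate, because its
gaps $a_j$, $j\ge1$, are at least $2\beta$ everywhere. The best cost that
the network can certify is
\[
\bar V(\zeta)\triangleq\inf\{\hat V(\zeta,W):W\text{ is a certificate}\}
\le U(\zeta).
\]
The accumulated learning loss and its bound are
\begin{align*}
\Gamma(t)&\triangleq(1+k_c^{-1})\textstyle\sum_{j=1}^m(\hat W_j(t)-2\beta),\\
\bar\Gamma&\triangleq(1+k_c^{-1})\textstyle\sum_{j=1}^m\kappa_j.
\end{align*}

\begin{thm}\label{thm:stab}
Let Assumption~\ref{as:model}, \eqref{eq:gamma}, and \eqref{eq:neurons}
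hold. Let $\beta,k_c,k_s>0$, the sampled states, and $\zeta(0)$ be
arbitrary. Let $u_2$ be any locally square integrable signal, or the
feedback $\hat u_2$. Then the closed loop \eqref{eq:dyn},
\eqref{eq:actor}, \eqref{eq:delta}, \eqref{eq:update} has a unique
solution on $[0,\infty)$, with finitely many switches on bounded
intervals, and the following hold.

(a) The weights converge, $\Gamma$ is nondecreasing with values in
$[0,\bar\Gamma]$, and $\hat V(\cdot,\hat W(t))\le\bar V$ for all $t$.

(b) For all $0\le s\le t$,
\begin{equation}
\int_s^tr\,dt'\le\bar V(\zeta(s))+\beta+\Gamma(t)-\Gamma(s).
\label{eq:perf}
\end{equation}
In particular, the $L_2$-gain from $u_2$ to
$(Q^{1/2}\zeta,R^{1/2}\hat u_1)$ is at most $\gamma$, with the additive
constant $\bar V(\zeta(0))+\beta+\bar\Gamma$ in the squared norms.

(c) If $\bar u^2\triangleq\limsup_{t\to\infty}\int_t^{t+1}\|u_2\|^2dt'$ is
finite, then $\limsup_{t\to\infty}\|\zeta(t)\|\le\alpha(\bar u)$. The
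nondecreasing function $\alpha$ depends only on the model, the cost, and
$U$. It satisfies $\alpha(0)=0$ and $\alpha(s)=O(s)$ as $s\to0$.

(d) If $u_2\in L_2$ or $u_2=\hat u_2$, then the total number of switches
is finite and $\zeta(t)\to0$. If $u_2=0$ or $u_2=\hat u_2$, then $\zeta$,
$\hat u_1$, and $\hat u_2$ decay exponentially.
\end{thm}
\begin{IEEEproof}
Between switches, the closed loop is a Carath\'eodory equation that is
locally Lipschitz in $(\zeta,\hat W)$. A switch resets the gap to zero, so
consecutive switches occur at distinct times. Hence there is a unique
maximal solution on some $[0,T^*)$ with finitely many switches on compact
subintervals.

Let $W$ be a certificate and let
$\varrho\triangleq\max_{0\le j\le m}(\hat W_j-W_j)$, so that
$\varrho(0)=0$. The function $\varrho$ is locally absolutely continuous,
and for almost every $t$, $\dot\varrho=\dot{\hat W}_j$ for any maximizing
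index $j$. If $j=0$, this derivative is zero. Otherwise,
$W_j-W_l\le\hat W_j-\hat W_l$ for every $l$, and therefore
\[
a_j(\cdot,W)\le a_j(\cdot,\hat W).
\]
If $j=i$, then $a_j(\zeta,W)\le\beta$, and $\delta\le H_j(\zeta)\le0$ by
\eqref{eq:sandwich} and \eqref{eq:cert}. If $H_j(\zeta_k)>0$, then
$a_j(\zeta_k,\hat W)\ge a_j(\zeta_k,W)>\beta$. Both terms of
\eqref{eq:update} thus vanish. Hence $\varrho\equiv0$, that is,
$\hat W\le W$ componentwise for every certificate. Since the weights are
nondecreasing, (a) holds on $[0,T^*)$.

Consider the function $V_L\triangleq\hat W_i+\sigma_i(\zeta)\ge0$. Between
switches, \eqref{eq:sandwich} gives
$\dot V_L+r\le\dot{\hat W}_i+\delta\le\dot\Gamma$, because $\delta\le0$
when $i=0$ and $\delta\le\dot{\hat W}_i/k_c$ otherwise. At a switch, $V_L$
drops by $\beta$. If $n(s,t)$ counts the switches in $(s,t]$, then
\begin{multline}
V_L(t)+\int_s^tr\,dt'+\beta n(s,t)\\
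\le V_L(s)+\Gamma(t)-\Gamma(s).\label{eq:diss}
\end{multline}
In all cases $r\ge-\gamma^2\|u_2\|^2$, and for $u_2=\hat u_2$,
\begin{equation}
r=\|\zeta\|_Q^2+\gamma^4\|\hat u_2\|_S^2\ge0.\label{eq:self}
\end{equation}
If $T^*$ were finite, \eqref{eq:diss} would bound $V_L$ and the number of
switches on $[0,T^*)$, and \eqref{eq:neurons} would bound $\zeta$. The
solution could then be continued. Hence $T^*=\infty$. Part (b) follows
from \eqref{eq:diss} and $V_L\le\bar V(\zeta)+\beta$.

If $i\ne0$, then $2\beta\le V_L\le U(\zeta)+\beta$. Consequently,
\begin{equation}
V_L\le2U(\zeta),\qquad U(\zeta)<\beta\ \Rightarrow\ i=0.\label{eq:near}
\end{equation}
For (c), fix $e>\gamma^2\bar u^2$ and let
$E_n\triangleq\int_n^{n+1}(\|\zeta\|_Q^2+\|\hat u_1\|_R^2)\,dt$. Since
$\Gamma$ converges, \eqref{eq:diss}, \eqref{eq:near}, and
Lemma~\ref{lem:obs} give, for all large integers $n$,
\begin{gather*}
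V_L(n+1)+E_n\le V_L(n)+e,\\
\sup\nolimits_{[n,n+1]}\max\{\|\zeta\|^2,V_L\}\le\alpha_1(E_n+e).
\end{gather*}
Here $\alpha_1$ is nondecreasing, is $O(s)$ at zero, and depends only on
the model, the cost, and $U$. If $E_n\le2e$, then
$V_L(n+1)\le\alpha_1(3e)$. Otherwise $V_L(n+1)\le V_L(n)-e$. The second
case cannot persist, and both cases preserve the bound
$V_L(n)\le\alpha_1(3e)$. This bound therefore holds for all large $n$.
Then $E_n\le\alpha_1(3e)+e$, and
\[
\limsup_{t\to\infty}\|\zeta\|^2\le\alpha_1(\alpha_1(3e)+2e).
\]
Taking the infimum over $e>\gamma^2\bar u^2$ proves (c).

For (d), \eqref{eq:diss} and \eqref{eq:self} show that $u_2\in L_2$ when
$u_2=\hat u_2$. For $u_2\in L_2$, \eqref{eq:diss} bounds the total number
of switches, and (c) gives $\zeta\to0$. By \eqref{eq:near}, eventually
$i=0$. If $u_2=0$ or $u_2=\hat u_2$, then from that time on
$\dot U\le-r\le-\|\zeta\|_Q^2\le-cU$ and $\|\hat u_l\|\le C\|\zeta\|$.
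\end{IEEEproof}

\section{Optimality Analysis}

Theorem~\ref{thm:stab} places no condition on the approximation error. It
remains to find a network for which $\bar V$ is close to $V$.

Fix a closed cube $\chi$ centered at the origin, and let
$v_0\triangleq\max_{2\chi}U$. Let $\B_0$ be a closed ball about the origin
that contains $\{V\le v_0+1\}$. Lemma~\ref{lem:obs} supplies a radius
without knowledge of $V$. Let $\B_1$ and $\B_2$ be the concentric balls
whose radii are larger by one and by two. Given $\Lambda,h>0$ and an
$h$-net $y_1,\dots,y_m$ of $\B_1$, set
\begin{equation}
\sigma_j\triangleq U+\Lambda\|\zeta-y_j\|^2-\kappa_j,\qquad
\beta\triangleq\Lambda h^2,\label{eq:net}
\end{equation}
where $\kappa_j$ is chosen so that $\min\sigma_j=0$. Then
$0\le\kappa_j\le U(y_j)$, so \eqref{eq:neurons} holds and
$\bar\Gamma\le C(1+k_c^{-1})m$.

\begin{thm}\label{thm:opt}
Let Assumption~\ref{as:model} and \eqref{eq:gamma} hold. Set
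$\varepsilon\triangleq\Lambda h$ if Assumption~\ref{as:smooth} holds, and
$\varepsilon\triangleq\Lambda h+\Lambda^{-1}$ otherwise. There are
constants $\Lambda_0,C\ge1$, depending only on the model, the cost, $U$,
$\chi$, and $\B_0$, with the following property. If
$\Lambda\ge\Lambda_0$ and $\Lambda h\le1/\Lambda_0$, then the network
\eqref{eq:net} satisfies $\bar V\le V+C\varepsilon$ on $2\chi$, and every
solution in Theorem~\ref{thm:stab} satisfies
\begin{equation}
\int_s^tr\,dt'\le V(\zeta(s))+C\varepsilon+\Gamma(t)-\Gamma(s)
\label{eq:regret}
\end{equation}
whenever $s\le t$ and $\zeta(s)\in\chi$.
\end{thm}
\begin{IEEEproof}
By \eqref{eq:perf} and $\beta\le\varepsilon$, it suffices to construct one
certificate whose critic is at most $V+C\varepsilon$ on $2\chi$. Let
$\tau\triangleq A\varepsilon$, where $A\ge2$ is fixed in Step~4. Until
then, $\tau\le1$ is assumed, and the constants do not depend on $A$,
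$\Lambda$, or $h$.

\emph{Step 1: a strict supersolution.} Since $V$ is radially unbounded,
there is a smooth nondecreasing function $\rho_0$ that vanishes on
$[0,v_0]$ and satisfies $\rho_0(V)\ge U$ where $V\ge v_0+1$. Define
\begin{gather*}
\rho(v)\triangleq(\sqrt v+\tau)^2+\rho_0(v),\\
\phi\triangleq\rho(V),\qquad\psi\triangleq\min\{0,\phi-U\}.
\end{gather*}
The open set $\Omega\triangleq\{\psi<0\}$ lies in $\B_0$. Let
$x\in\Omega$, $p\in D^-\psi(x)$, and $P\triangleq\nabla U(x)+p$. Since
$\tau^2\le\phi(x)<U(x)$, it follows that $\tau\le C\|x\|$. By
Lemmas~\ref{lem:U} and \ref{lem:V}(a), $\lambda\triangleq\rho'(V(x))$
satisfies
\[
1+c\tau/\|x\|\le\lambda\le C.
\]
Near $x$, $V=\rho^{-1}(U+\psi)$, so $P/\lambda\in D^-V(x)$. Because
$\sqrt V$ is Lipschitz, $\|P/\lambda\|\le C\sqrt{V(x)}$. With
Lemma~\ref{lem:V}(b) and \eqref{eq:scale}, this yields
\begin{equation}
\tau+\|p\|+\|P\|\le C\|x\|,\quad H(x,P)\le-c\tau\|x\|.\label{eq:strict}
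\end{equation}

\emph{Step 2: touching paraboloids.} This step constructs a continuous
function $\bar\psi\le\psi$ and a dense subset $Z$ of $\{\bar\psi<0\}$. To
each $z\in Z$ it associates $x\in\Omega$ and $p\in D^-\psi(x)$ such that
\begin{equation}
\psi(x)\le\bar\psi(z),\quad
\|z-x\|\le C\min\{\varepsilon,\|x\|/\Lambda\},\label{eq:shift}
\end{equation}
and, for all $\zeta\in\R^{12}$,
\begin{equation}
\bar\psi(\zeta)\le\pi_z(\zeta)\triangleq\bar\psi(z)+p^T(\zeta-z)
+\tfrac\Lambda2\|\zeta-z\|^2.\label{eq:touch}
\end{equation}

Without Assumption~\ref{as:smooth}, let
\[
\bar\psi(z)\triangleq\min_x\{\psi(x)+\tfrac\Lambda2\|z-x\|^2\}
\]
and $Z\triangleq\{\bar\psi<0\}$. For $z\in Z$, a minimizer $x$ lies in
$\Omega$, and $p\triangleq\Lambda(z-x)\in D^-\psi(x)$. Then
\eqref{eq:shift} follows from \eqref{eq:strict}, and \eqref{eq:touch}
holds because $\pi_z(\zeta)=\psi(x)+\frac\Lambda2\|\zeta-x\|^2$.

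Under Assumption~\ref{as:smooth}, let $\bar\psi\triangleq\psi$ and let $Z$
be the set of points of $\Omega$ where $V$ is differentiable. Take $x=z$
and $p=\nabla\psi(z)$. The function $(\sqrt v+\tau)^2$ is concave,
$\rho_0$ is smooth, and $0<\rho'(V(z))\le C$. Hence
Lemma~\ref{lem:V}(a),(c) give, for $\zeta\in\B_1$,
\[
\phi(\zeta)\le\phi(z)+\nabla\phi(z)^T(\zeta-z)+C\|\zeta-z\|^2.
\]
Since $\psi\le\phi-U$ and $U$ is convex, \eqref{eq:touch} holds on $\B_1$
for large $\Lambda_0$. Outside $\B_1$, $\psi(\zeta)=0$,
$\|\zeta-z\|\ge1$, and $|\psi(z)|+\|p\|\le C$, so it holds there as well.

In both cases, convexity of $U$, \eqref{eq:strict}, and \eqref{eq:shift}
give
\begin{align*}
U+\pi_z&\ge\phi(x)+\nabla U(x)^T(z-x)-\tfrac1{2\Lambda}\|P\|^2\\
&\ge\tau^2+(c-C/\Lambda)\|x\|^2.
\end{align*}
For large $\Lambda_0$ it follows that
\begin{equation}
U+\pi_z\ge\tau^2\ge2\beta\quad\text{on }\R^{12}.\label{eq:floor}
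\end{equation}

\emph{Step 3: the weights.} For $z\in Z$, the point
$y\triangleq z-p/(2\Lambda)$ is within $C/\Lambda$ of $x$, so it lies in
$\B_1$ for large $\Lambda_0$. Assign $z$ to an index $j$ with
$\|y-y_j\|\le h$, and put
\[
q_z(\zeta)\triangleq\bar\psi(z)+4\beta+\Lambda\|\zeta-y_j\|^2
-\Lambda\|z-y_j\|^2.
\]
With $\xi\triangleq\zeta-z$,
\begin{align}
q_z(\zeta)-\pi_z(\zeta)&=4\beta+\tfrac\Lambda2\|\xi\|^2
+2\Lambda\xi^T(y-y_j)\nonumber\\
&\ge\tfrac\Lambda4\|\xi\|^2.\label{eq:margin}
\end{align}
The functions $q_z$ that belong to one index $j$ differ by constants and
are bounded below by $\bar\psi$. Select $z_j$ among the points assigned to
$j$ so that $q_{z_j}\le q_z+\beta$ for all of them, and define the
constant $W_j$ by
\[
W_j+\sigma_j=U+q_{z_j}.
\]
Then $W_j\ge2\beta$ by \eqref{eq:floor}, \eqref{eq:margin}, and
$\min\sigma_j=0$. If no point is assigned to $j$, let
$W_j\triangleq\kappa_j+2\beta$, so that $a_j\ge2\beta$ everywhere. The
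bound
\begin{equation}
\hat V(\cdot,W)\le U+\bar\psi+5\beta\label{eq:upper}
\end{equation}
holds on $Z$ because $q_z(z)=\bar\psi(z)+4\beta$. It extends to
$\{\bar\psi<0\}$ by continuity, and it holds elsewhere because
$\hat V\le U$.

\emph{Step 4: $W$ is a certificate.} Suppose that $j\ge1$ and
$a_j(\zeta,W)\le\beta$. Then $z=z_j$ is defined. By \eqref{eq:touch},
\eqref{eq:margin}, and \eqref{eq:upper},
$\frac\Lambda4\|\zeta-z\|^2\le6\beta$, so $\|\zeta-z\|\le5h$. Moreover,
\[
\|\nabla q_z(\zeta)-p\|=2\Lambda\|\zeta-z+y-y_j\|\le12\Lambda h.
\]
With \eqref{eq:shift}, this gives
$\|\zeta-x\|+\|\nabla\sigma_j(\zeta)-P\|\le C\varepsilon$. Since
$\varepsilon\le\tau\le C\|x\|$, \eqref{eq:pert} and \eqref{eq:strict}
yield
\[
H_j(\zeta)\le(C-cA)\varepsilon\|x\|.
\]
Fix $A\ge\max\{2,C/c\}$, and then enlarge $\Lambda_0$ so that $\tau\le1$.
Now $W$ is a certificate. On $2\chi$, $V\le v_0$, and \eqref{eq:upper}
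gives
\[
\hat V(\cdot,W)\le(\sqrt V+\tau)^2+5\beta\le V+C\varepsilon.
\]
\end{IEEEproof}

\begin{rem}
The net can be chosen with $m=O(h^{-12})$. Taking $\Lambda=h^{-1/2}$ gives
$\varepsilon=O(m^{-1/24})$, and under Assumption~\ref{as:smooth} a fixed
$\Lambda$ gives $\varepsilon=O(m^{-1/12})$. Over any $K$ nonoverlapping
time intervals that start in $\chi$, such as the recoveries from $K$
upsets, the increments of $\Gamma$ sum to at most $\bar\Gamma$. For fixed
$k_c$, the total excess over the value of the game is therefore at most
$C(K\varepsilon+m)$, on a single trajectory and for every disturbance.
Under Assumption~\ref{as:smooth}, $h=K^{-1/13}$ makes this
$O(K^{12/13})$.
\end{rem}

\begin{rem}\label{rem:value}
If the weights are frozen at the certificate just constructed, then
$\delta\le0$ and \eqref{eq:diss} holds with $\Gamma\equiv0$. This feedback
guarantees $J_c\le V(\zeta(0))+C\varepsilon$ for $\zeta(0)\in\chi$, which
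identifies \eqref{eq:V} as the min-max value.
\end{rem}

\begin{rem}
Suppose that $V\in C^1$ and $u_2=\hat u_2$ on $[s,t]$, as in \cite{WD}.
Then \eqref{eq:square} and Lemma~\ref{lem:V}(b) give
$r+\dot V=\|\hat u_1-u_1^*\|_{RSR}^2$. For $\zeta(s)\in\chi$,
\eqref{eq:regret} bounds the integral of this policy error by
$V(\zeta(t))+C\varepsilon+\Gamma(t)-\Gamma(s)$, with no sampled states.
\end{rem}

Sampled states make the policies accurate also at states that the vehicle
never visits. Only their spacing matters.

\begin{thm}\label{thm:pol}
Let Assumptions~\ref{as:model} and \ref{as:smooth} and \eqref{eq:gamma}
hold. Use the network \eqref{eq:net} with a fixed
$\Lambda\ge\max\{\Lambda_0,\max_{\B_1}U\}$, and let the sampled states
form an $h^2/(8\,\mathrm{diam}\,\B_2)$-net of $\B_2$. For all sufficiently
small $h$ and all $t\ge T\triangleq4\bar\Gamma/(k_s\beta)$,
\[
|\hat V(\zeta,\hat W(t))-V(\zeta)|\le Ch,\qquad\zeta\in2\chi.
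\]
If, in addition, $V$ is differentiable at $\zeta\in\chi$ and
$a_j(\zeta,\hat W(t))\le\beta$, so that the actor could hold the index $j$
at $\zeta$, then
\[
\|\mu_l(\zeta,\nabla\sigma_j(\zeta))-u_l^*(\zeta)\|\le\omega_h(\zeta),
\qquad l=1,2.
\]
Here $\int_\chi\omega_h\,d\zeta\le C\sqrt h$. As $h\to0$, $\omega_h\to0$
at each point of differentiability, and uniformly on $\chi$ if $V\in C^1$.
Neither $C$ nor $\omega_h$ depends on the gains, the initial state, or the
disturbance.
\end{thm}
\begin{IEEEproof}
Let $\Sigma(t)$ be the sum over $j$ of the sums in \eqref{eq:update}. It
is continuous, and $k_s\int_0^\infty\Sigma\,dt\le\bar\Gamma$. Hence
$\Sigma(t_1)\le\beta/4$ for some $t_1\le T$. With
$W\triangleq\hat W(t_1)$,
\begin{equation}
H_j(\zeta_k)>0\ \Rightarrow\ a_j(\zeta_k,W)\ge3\beta/4.\label{eq:sampled}
\end{equation}

Suppose that $j\ge1$ and $a_j(\zeta,W)\le\beta/4$. Then
$\beta+\sigma_j(\zeta)\le U(\zeta)$. It follows that
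$\Lambda\|\zeta-y_j\|^2\le\kappa_j\le\Lambda$, so $\zeta\in\B_2$, and that
$h\le C\|\zeta\|$. The function $\sigma_j$ is strongly convex and attains
its minimum, zero, in $\B_2$. Therefore
\[
\|\nabla\sigma_j(\zeta)\|^2\le C\sigma_j(\zeta)\le C\|\zeta\|^2.
\]
On $\B_2$, the gap $a_j(\cdot,W)$ has Lipschitz constant
$2\Lambda\,\mathrm{diam}\,\B_2$. The nearest sampled state thus has
$a_j(\zeta_k,W)\le\beta/2$, and $H_j(\zeta_k)\le0$ by \eqref{eq:sampled}.
Now \eqref{eq:pert} gives
\begin{equation}
H_j(\zeta)\le C(\|\zeta\|+h^2)h^2\le Ch\|\zeta\|_Q^2.\label{eq:almost}
\end{equation}
The last bound also holds for $j=0$.

Consider an auxiliary trajectory from any initial state, with the weights
frozen at $W$, hysteresis width $\beta/4$, and $w=\hat u_1+\hat u_2$. By
\eqref{eq:min} and \eqref{eq:almost}, $\dot V_L\le-(1-Ch)L$ between
switches, and $V_L$ drops by $\beta/4$ at each switch. For $Ch<1$, the
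trajectory is bounded and has finitely many switches, and integration
gives $(1-Ch)V\le\hat V(\cdot,W)$. The weights are nondecreasing, so this
lower bound persists for $t\ge T$. Theorems~\ref{thm:stab}(a) and
\ref{thm:opt} supply the upper bound, which proves the first claim.

Next let $\zeta\in\chi$ and $a_j(\zeta,\hat W(t))\le\beta$. Let $e$ be a
coordinate vector and $s\triangleq\sqrt h$. The function
$\hat W_j+\sigma_j$ is at least $V-Ch$ on $2\chi$, is at most $V+Ch$ at
$\zeta$, and has a bounded Hessian on $2\chi$. Hence
\[
V(\zeta\pm se)-V(\zeta)\le\pm s\,e^Tp+Ch
\]
for $p=\nabla\sigma_j(\zeta)$. By Lemma~\ref{lem:V}(c), the same
inequalities hold for $p=\nabla V(\zeta)$. Adding them with opposite signs
bounds $|e^T(\nabla\sigma_j(\zeta)-\nabla V(\zeta))|$ by
\[
\frac{2V(\zeta)-V(\zeta+se)-V(\zeta-se)}{s}+Cs.
\]
Let $\omega_h$ be a sufficiently large constant times the sum of this
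expression over $e$. The policy bound and both limits follow. Along each
segment of $\chi$ parallel to $e$, the integral of the numerator reduces
to two integrals of $V(\cdot+se)-V$ over intervals of length $s$. Since
$V$ is Lipschitz, it is $O(s^2)$. Hence
$\int_\chi\omega_h\,d\zeta\le Cs$.
\end{IEEEproof}

\section{Conclusion}

A min-plus critic with a monotone update law has been developed for
station keeping of a fully actuated AUV. Under Assumption~\ref{as:model}
and $\gamma^2>\lambda_{\max}(R)$, it attenuates arbitrary disturbances
during learning and regulates the state exactly when the disturbance has
finite energy. With a fine network, it is nearly optimal on a prescribed
compact set up to a bounded total learning loss. No rank condition or
differentiability of the value function is used. For a known model that
also satisfies Assumption~\ref{as:smooth}, sampled states give accurate
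policies after a finite time.

The bounds on the numbers of neurons and sampled states are exponential in
the state dimension, and the bound on the learning loss grows with the
number of neurons. The rates are not claimed to be optimal, and the
controller has not been simulated. Adaptive placement of the neurons,
unknown inertia, and underactuated vehicles are left for future work.

\end{document}
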